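# When Batch Learning Helps: Thompson Sampling and the Optimal Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which batch size minimizes the regret of a bandit policy when updates cost nothing. For Thompson sampling the answer is not one. In every Gaussian environment with a unique best arm, every fixed batch size $b\ge2$ has strictly smaller regret than online updating at all large horizons $n$. For Gaussian and Bernoulli rewards we determine the size of the gain and the sharp threshold beyond which batching hurts, and we show that the optimal batch size is $\Theta(\log n)$. For two Gaussian arms with gap $\Delta$ it is $(0.557\ldots+o(1))\log n/\Delta^2$, with an explicit algebraic constant. UCB, in contrast, loses at least a constant for every fixed $b\ge2$.

## 1 Introduction

**Background and motivation.** A policy $\pi$ is often deployed by freezing its decision rule for $b$ rounds at a time. Provodin et al. (2021, 2022) call the result the batch specification $\pi^b$. Under two monotonicity assumptions they state that, for two arms and $b>1$,
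$$R_n(\pi)<R_n(\pi^b)\le bR_{n/b}(\pi).\tag{1}$$
They conclude that computational cost should govern the choice of $b$. They leave open which policies satisfy their assumptions, and why Thompson sampling (TS) tolerates batching better than UCB. Chapelle and Li (2011) observed the same tolerance under delay.

Other work bounds the harm done by late feedback. Joulani et al. (2013), and Wu and Wager (2022) for TS, obtain regret bounds with an additive delay term. Kalkanlı and Özgür (2021) show that subexponentially growing batches preserve the almost sure limit of regret divided by $\log n$ for Gaussian TS. Karbasi et al. (2021) and Karpov and Zhang (2021) design variants of TS with few batches, and the latter report experiments in which their variant beats online TS. Lancewicki et al. (2021) give an instance on which a delay $d$ forces regret $\Omega(Kd)$ on UCB.

These results do not determine the sign of $R_n(\pi^b)-R_n(\pi)$ for TS, so they cannot identify the best batch size. That requires comparing two regrets of order $\log n$ up to a polynomially small error.

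**Main contribution.** We make this comparison for any number of arms. It shows that TS violates the left inequality in (1), gives the size of the violation, and locates the optimal batch size. The gain comes from the first batches, which keep TS from acting on a few unlucky rewards of the best arm. Fan and Glynn (2021) identified such rewards as the cause of heavy regret tails, and the exponent $\alpha$ below appears in their work. We also use the waiting-time argument of Agrawal and Goyal (2012) and a performance difference identity in the style of Kakade and Langford (2002).

## 2 Problem formulation

### 2.1 Batch policies and regret

There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_a=\mu_1-\mu_a$. We draw a table of all rewards in advance and write $\hat\mu_{a,k}$ for the average of the first $k$ rewards of arm $a$. The policy $\pi$ is TS: in each round it samples every posterior independently and plays the arm with the largest sample. We consider two standard models.

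- **(G)** Rewards are $N(\mu_a,1)$ and the prior is flat. TS first plays each arm once, in a fixed order. The posterior is $N(\hat\mu_{a,k},1/k)$.
- **(B)** Rewards are Bernoulli with $0<\mu_a<1$ and the prior is uniform. There are no forced pulls.

The policy $\pi^b$ uses, throughout each batch of $b$ rounds, the decision rule of $\pi$ at the start of that batch. Posterior samples are still drawn afresh in every round. We allow $1\le b\le n/K$ and truncate the last batch if necessary.

The *opening* is the first $K$ batches in (G) and the first batch in (B). It gives arm $a$ exactly $w_a=b$ pulls in (G) and $w_a\sim\mathrm{Bin}(b,1/K)$ pulls in (B), independently of the table.

Let $N_a(t)$ be the number of pulls of arm $a$ in the first $t$ rounds, so that $R_n(\pi^b)=\sum_a\Delta_a\mathbb EN_a(n)$. The *level* $V_a(t)$ is the number of its rewards that are visible in round $t$. With $d$ the Kullback–Leibler divergence, put
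$$L=\log n,\qquad \ell=\log\log n,\qquad L_a=\frac{L}{d(\mu_a,\mu_1)},\qquad b_0=\begin{cases}L_K=2L/\Delta_K^2&\text{in (G)},\\ KL_K&\text{in (B)}.\end{cases}$$
Throughout, $n$ is large. The positive constants $c,C$ may change from line to line. They depend on the environment and on fixed auxiliary parameters, but not on $n$ or on a varying batch size.

### 2.2 Posterior tails

Let $q_{a,k}(x)$ be the posterior probability of $(x,\infty)$ for arm $a$ at level $k$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Lemma 2.1.** Let $u<\mu_1$ be a possible mean and $p_k=q_{1,k}(u)$.

1. If $x>\mu_a$ then $\mathbb Eq_{a,k}(x)\le Ce^{-ck}$. If $x<\mu_a$ then $\mathbb E[1-q_{a,k}(x)]\le Ce^{-ck}$. In (G), both bounds can be taken as $e^{-k(x-\mu_a)^2/4}$.
2. For $a\ne1$ and $\varepsilon\in(0,1)$,
$$\sum_{k\le(1-\varepsilon)L_a}\mathbb E\min\Big\{1,\frac1{nq_{a,k}(\mu_1)}\Big\}+\sum_{k\ge(1+\varepsilon)L_a}\mathbb E\min\{1,nq_{a,k}(\mu_1)\}\le Cn^{-c}.$$
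3. In (G), for $\delta=\mu_1-u$, $z\ge0$ and $g\ge1$,
$$\mathbb E(1-p_k)^g\le g^{-1}e^{-\delta z\sqrt k-k\delta^2/2}+e^{-k\delta^2/4}\Phi(z)^{g-1}.$$
4. In (B), $\mathbb Ep_k^{-\alpha_u}\le C(k+1)^{1+\alpha_u}$, where $\alpha_u=\log(1-\mu_1)/\log(1-u)>1$.

*Proof.* Write $\hat\mu$ for the relevant empirical mean. In (G), $q_{a,k}(x)=\bar\Phi(\sqrt k(x-\hat\mu))$, which has expectation $\bar\Phi(\sqrt{k/2}\,(x-\mu_a))$. In (B), $q_{a,k}(x)=\mathbb P(\mathrm{Bin}(k+1,x)\le k\hat\mu)$, so
$$q_{a,k}(x)\ge(1-x)\,\mathbb P(\mathrm{Bin}(k,x)\le k\hat\mu)\ge\frac{1-x}{k+1}e^{-kd(\hat\mu,x)}.\tag{2}$$
In both models, Chernoff's inequality bounds the posterior mass beyond $x$, on the side away from $\hat\mu$, by $e^{-kd(\hat\mu,x)}$. Together with the concentration of $\hat\mu$, this proves part 1 and bounds the second sum in part 2.

For the first sum, it suffices that $q_{a,k}(\mu_1)<n^{-1+\varepsilon/2}$ has probability at most $Cn^{-c}$. In (G), this event requires a unit-variance normal with mean at most $\sqrt{2(1-\varepsilon)L}$ to exceed $(1-o(1))\sqrt{2(1-\varepsilon/2)L}$. In (B), by (2), it requires $k\ge cL$ and $|\hat\mu-\mu_a|\ge c$.

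For part 3, $p_k=\Phi(Z)$ with $Z\sim N(\delta\sqrt k,1)$. On $\{Z\le-z\}$, the likelihood ratio with respect to $N(0,1)$ is at most $e^{-\delta z\sqrt k-k\delta^2/2}$, and $p_k$ is uniform under $N(0,1)$. On the complement, $(1-p_k)^g\le(1-p_k)\Phi(z)^{g-1}$.

For part 4, the function $d(z,\mu_1)-\alpha_ud(z,u)$ is concave, vanishes at $0$ and is positive at $u$. By (2), each value $z\le u$ of $\hat\mu$ therefore has probability at most $e^{-kd(z,\mu_1)}\le(C(k+1)p_k)^{\alpha_u}$. For $\hat\mu>u$, the first inequality in (2) gives $p_k\ge(1-u)/2$. ∎

## 3 Lower and upper bounds

Intuitively, a batch below $b_0$ only brings forward pulls that TS would make anyway. Having these observations early protects against underestimating the best arm.

**Theorem 3.1.** Fix an environment and $\varepsilon\in(0,1)$.

1. In (G), for each fixed $b\ge1$ and uniformly over $b<b'\le(1-\varepsilon)b_0$,
$$R_n(\pi^b)-R_n(\pi^{b'})=\exp\Big(-(\Delta_2+o(1))\sqrt{2b\log\log n}\Big).$$
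2. In (B), let $\alpha=\log(1-\mu_1)/\log(1-\mu_2)$. There is a constant $C$ such that, uniformly over $C\log\log n\le b\le(1-\varepsilon)b_0$,
$$R_n(\pi)-R_n(\pi^b)=(\log n)^{1-\alpha+o(1)}.$$
For smaller $b$, the right side still bounds the absolute value of the left side.
3. In both models, $R_n(\pi^b)-R_n(\pi)\ge c\log n$ for all $b\ge(1+\varepsilon)b_0$.

In (G), the left inequality of (1) is thus reversed for all $2\le b\le(1-\varepsilon)b_0$. No valid sufficient condition for that inequality can cover TS.

**Theorem 3.2.** Let $b_n^*$ minimize $R_n(\pi^b)$ over $1\le b\le n/K$. In both models, $b_n^*=\Theta(\log n)$. In (G) with $K=2$ and gap $\Delta$,
$$b_n^*=(2\beta_*+o(1))\frac{\log n}{\Delta^2},\qquad \beta_*=\frac1{16}\left(\sqrt5-1+\sqrt{(\sqrt5-1)^2-\tfrac{16}{21}}\right)^2=0.2785\ldots$$

The gain vanishes in a fixed environment, but it is unbounded across environments.

**Proposition 3.3.** In (G) with $K=2$, $\Delta=(\log n)^{-1/2}$ and $b=\lceil b_0/4\rceil$, we have $R_n(\pi)-R_n(\pi^b)\ge c\sqrt{\log n}$ for an absolute constant $c>0$.

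The deterministic policy UCB behaves differently.

**Proposition 3.4.** For Gaussian rewards, let $\mathrm{UCB}$ play each arm once and then maximize $I_{a,k}=\hat\mu_{a,k}+2\sqrt{L/k}$. For each fixed $b$,
$$\liminf_{n\to\infty}\big(R_n(\mathrm{UCB}^b)-R_n(\mathrm{UCB})\big)\ge\frac{b-1}2\sum_a\Delta_a.$$

## 4 Regret analysis

### 4.1 Sketch of the proof

Once $\mu_1$ is known accurately, the count of a suboptimal arm evolves like a birth chain that does not involve $b$. We never compute the regret $R_n^*$ of these chains. We show that $R_n(\pi^b)-R_n^*$ is, up to a polynomially small error, the sum of two nonnegative terms.

The first term measures early pulls that the chain would not have made. The second measures long periods in which the best arm is neglected. The optimal batch size balances the risk of an unnecessarily long opening against the risk of a misleading one.

### 4.2 A common benchmark

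We run the policy for $2n$ rounds. Fix $u\in(\mu_2,\mu_1)$ and let $p_k=q_{1,k}(u)$. After the opening, call a round *low* if all samples are at most $u$. Call a pull of a suboptimal arm *high* if its sample exceeds $u$. Every suboptimal pull after the opening is high or occurs in a low round.

**Lemma 4.1.** There are nonnegative integer random variables $G_k\le2n$, $S_k\le Kb$ and $H_a(t,y)$ with the following properties. Put $W=\sum_k(G_k+S_k)$. For $a\ne1$, $t\le2n$ and integers $y\ge0$,
$$N_a(t)\le\max\{w_a,y\}+W+H_a(t,y),\qquad \mathbb EH_a(t,y)\le Cte^{-cy}.\tag{3}$$
Moreover, $G_k=S_k=0$ for $k<\min_aw_a$, and
$$\mathbb P(G_k\ge g)\le\mathbb E(1-p_k)^g,\qquad\mathbb E[G_k+S_k]\le C(L+b)e^{-ck},\qquad\mathbb EW\le C(L+b)e^{-cb}.$$

*Proof.* Condition on the table and the opening. Consider the rounds with $V_1=k$ in which all suboptimal samples are at most $u$. In each of them, the sample of arm 1 exceeds $u$ with probability $p_k$. The first success causes a pull of arm 1, so the level ends with that batch.

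Let $G_k$ count the failures before the first success. The later failures number at most $b-1$ and have mean at most $(b-1)(1-p_k)$. Together, these failures are exactly the low rounds at level $k$.

Similarly, the high pulls of $a$ at level $k$ after the first one number at most $b$ and have mean at most $bq_{a,k}(u)$. Let $S_k$ count the later failures and the later high pulls of all arms. Let $H_a(t,y)$ count the levels $k\ge y$ at which $a$ has a high pull by round $t$. Lemma 2.1(1) now gives (3).

Given the opening, $G_k$ has mean at most $CLe^{-ck}$. In (G), this follows from Lemma 2.1(3) with $z=0$. In (B), apply Hölder's inequality to $\mathbb E[(1-p_k)/p_k]$ and use parts 1 and 4. Finally, sum over $k\ge\min_aw_a$ and note that $\mathbb Ee^{-cw_a}$ is exponentially small in $b$. ∎

Fix $a\ne1$ and write $q_j=q_{a,j}(\mu_1)$, with $q_0=1$ in (G). Given the table, the *ideal chain* moves from $j$ to $j+1$ with probability $q_j$ at each step and otherwise stays. Let $N_a^*$ be its state after $n$ steps from $0$, and put $R_n^*=\sum_{a\ne1}\Delta_a\mathbb EN_a^*$.

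For an integer cap $J$, let $v_s(j)$ be the conditional expectation, given the table, of the minimum of $J$ and the state after $s$ steps from $j$. Put $\nabla v_s(j)=v_s(j+1)-v_s(j)$, which vanishes for $j\ge J$. Then
$$0\le\nabla v_s(j)\le J,\qquad q_j\nabla v_s(j)=v_{s+1}(j)-v_s(j)\le\frac{J^3}{s+1}.\tag{4}$$
The first claim follows by letting two chains coalesce when they meet. The equality is the backward equation.

For the last bound, the time of the $i$th move is a sum of $i$ independent geometric variables. If it equals $s+1$, some summand is at least $(s+1)/i$. A geometric variable takes a given value $x$ with probability at most $1/x$. The event therefore has probability at most $i^2/(s+1)$, and we sum over $i\le J$.

The same coupling gives $\nabla v_n(j)\ge(1-q_j)^n$ for $j<J$. Consequently,
$$\tfrac12\,\mathbb I\Big\{\exists j<N\wedge J:\ q_j\le\tfrac1{2n}\Big\}\le v_n(N)-v_n(0)\le J^3\sum_{j<N\wedge J}\min\Big\{1,\frac1{nq_j}\Big\}.\tag{5}$$

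Let $\tau$ be the first batch end at which $N_1\ge L^{20}$, or $n$ if that is earlier.

**Lemma 4.2.** Let $b\le L^3$ and $J\le L^7$. Suppose that $\sum_{j\ge J}\mathbb Eq_j\le n^{-2}$ and that the expected number of suboptimal pulls in $2n$ rounds is at most $L^7$. Then
$$\mathbb EN_a(n)-\mathbb EN_a^*=\mathbb E[v_n(N_a(\tau))-v_n(0)]+\mathbb E(N_a(n)-J)^++\mathrm{err}.\tag{6}$$
In (B), $|\mathrm{err}|\le Cn^{-c}$. In (G), $|\mathrm{err}|\le n^{-1/4+o(1)}$, uniformly over $K$-armed environments with bounded gaps. Both bounds are uniform in $b$ and $J$.

*Proof.* The first hypothesis gives $\mathbb Ev_n(0)=\mathbb EN_a^*+O(1/n)$. It remains to compare $\mathbb E[N_a(n)\wedge J]$ with $\mathbb Ev_n(N_a(\tau))$. We restrict all expectations to the event that

- $\tau\le\sqrt n$;
- $|\hat\mu_{1,k}-\mu_1|\le L/\sqrt k$ for $1\le k\le2n$;
- $|\hat\mu_{a,j}-\mu_a|\le L$ for $1\le j\le J$.

This event is determined by the table and the history up to $\tau$. By the inequalities of Markov and Chernoff, it fails with probability $O(L^7/\sqrt n)$.

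**Step 1 (One round).** Let $t>\tau$ and $V=V_a(t)\le J$. Given the table and the past, let $r_t$ be the probability of pulling $a$, and $\rho_t$ the probability of pulling any suboptimal arm.

The sample of arm 1 lies within $\eta=2L/\sqrt{V_1(t)}$ of $\mu_1$, except with probability $n^{-2}$. If arm 1 is pulled with such a sample, all samples are at most $\mu_1+\eta$. By independence of the samples,
$$q_{a,V}(\mu_1+\eta)(1-\rho_t-n^{-2})\le r_t\le q_{a,V}(\mu_1-\eta)+n^{-2}.$$
Near $\mu_1$ we have $|\partial_x\log q_{a,V}(x)|\le CL^8$. In (G) this follows from $\varphi(z)/\bar\Phi(z)\le1+|z|$, and in (B) from differentiating each binomial term. Therefore
$$|r_t-q_V|\le(\xi_t+\rho_t)q_V+n^{-2},\qquad r_t\le2q_V+n^{-2},\qquad\text{where }\xi_t=\frac{CL^9}{\sqrt{V_1(t)}}\le1.\tag{7}$$

**Step 2 (Summing over rounds).** Put $j_t=N_a(t-1)$. For a horizon $n'\in[n/2,2n]$, the backward equation telescopes to
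$$\mathbb E\big[(N_a(n')\wedge J)-v_{n'-\tau}(N_a(\tau))\big]=\mathbb E\sum_{\tau<t\le n'}(r_t-q_{j_t})\nabla v_{n'-t}(j_t).\tag{8}$$
Average (8) over $\lceil n^{3/4}\rceil$ consecutive values of $n'$, first ending at $n$ and then starting at $n$. Since $N_a$ is nondecreasing, the two averages of $N_a(n')\wedge J$ bracket $N_a(n)\wedge J$. By (4), replacing $v_{n'-\tau}$ with $v_n$ costs $L^Cn^{-1/4}$. It thus suffices to bound the averaged right side in absolute value.

Let $D_t(j)$ be the average of $\nabla v_{n'-t}(j)\mathbb I\{t\le n'\}$. By (4), $D_t(j)\le J$ and $q_jD_t(j)\le\omega_t$, for deterministic weights with
$$\max_t\omega_t\le L^Cn^{-3/4},\qquad\sum_t\omega_t\le L^C.$$

First consider the rounds with $V_a(t)=j_t$. By (7), they contribute at most $\mathbb E\sum_t(\xi_t+\rho_t)\omega_t+2J/n$. We have $\mathbb E\sum_t\rho_t\le L^7$. The expected number of rounds with $V_1(t)<\sqrt n$ is at most $2\sqrt n$, and in all other rounds $\xi_t\le CL^9n^{-1/4}$. The contribution is therefore at most $L^Cn^{-1/4}$.

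**Step 3 (Outdated rounds).** At most $bJ$ rounds have $V_a(t)<j_t<J$, so their terms $q_{j_t}D_t(j_t)$ are negligible. Their terms $r_tD_t(j_t)$ have the same expected total as the sum of $D_t(j_t)$ over the pulls of $a$ in these rounds. Pulls with $q_{j_t}\ge n^{-1/2}$ contribute at most $L^Cn^{-1/4}$.

Since $J$ is polylogarithmic, it remains to fix $V<j<\min\{V+b,J\}$ and bound the probability that $q_j<n^{-1/2}$ and a pull after $\tau$ has level $V$ and $j_t=j$. Such a pull needs $j-V$ further pulls after the first one in its batch. By (7), given the table, this has probability at most
$$\min\{1,(2bq_V+bn^{-2})^{j-V}\}.\tag{9}$$

In (B), $q_j\ge(1-\mu_1)^{j+1}$ forces $j\ge c_1L$ for some $c_1>0$. If $b\le c_1L/2$, then $V\ge c_1L/2$. Otherwise $V\ge w_a\ge b/(2K)$, except with probability $n^{-c}$. So only levels $V\ge cL$ matter, and for these (9) has mean at most $Cn^{-c}$.

In (G), (9) is at most $L^Cn^{-1/4}$ if $q_V\le n^{-1/4}$, or if $q_V\le n^{-1/100}$ and $j-V\ge25$. For the other cases, put $z_i=\sqrt i(\mu_1-\hat\mu_{a,i})$, so that $q_i=\bar\Phi(z_i)$. The event $q_j<n^{-1/2}$ implies $z_j\ge(1-o(1))\sqrt L$. Since $V\ge b$ we have $j\le2V$, and
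$$U=z_j-\sqrt{j/V}\,z_V\sim N\big(0,(j-V)/V\big).$$
Three cases remain.

- If $V<\sqrt L$, then $z_j$ has mean $o(\sqrt L)$. The probability is at most $n^{-1/2+o(1)}$.
- If $q_V>n^{-1/100}$, then $U\ge(0.8-o(1))\sqrt L$. This has probability at most $n^{-0.32+o(1)}$.
- If $V\ge\sqrt L$, $j-V<25$ and $q_V>n^{-1/4}$, then $U\ge(1-2^{-1/2}-o(1))\sqrt L$ while $\operatorname{Var}U\le25/\sqrt L$. This has probability $o(1/n)$. ∎

### 4.3 Proof of Theorem 3.1

Take $J=\lceil AL\rceil$, with $A$ so large that $J\ge4b_0$, $\mathbb EH_a(2n,\lfloor J/2\rfloor)\le1/n$, and the first hypothesis of Lemma 4.2 holds. By (3), its second hypothesis holds for all $b\le L^3$.

**Step 1 (Upper bounds).** Let $b\le(1-\varepsilon)b_0$, $x=\varepsilon L_K/8$ and $y_a=\lceil(1-\varepsilon/2)L_a\rceil$. Except with probability $Cn^{-c}$, every suboptimal arm satisfies
$$w_a\le y_a,\qquad H_a(n,\lfloor J/2\rfloor)=0,\qquad H_a(\lceil2L^{20}\rceil,y_a)=0.$$
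If also $W\le2x$, then (3) gives first $\tau\le2L^{20}$ and then $N_a(\tau)\le(1-\varepsilon/4)L_a+1$.

By (5) and Lemma 2.1(2), the first term on the right of (6) is at most $J\,\mathbb P(W>2x)+Cn^{-c}$. By (3), the second is at most $\mathbb E(W-x)^++1/n$. Both terms are nonnegative and $J\le Cx$. Hence
$$-Cn^{-c}\le R_n(\pi^b)-R_n^*\le C\,\mathbb E(W-x)^++Cn^{-c}\le CLe^{-cb}+Cn^{-c}.\tag{10}$$

Put $k_1=\lceil\ell^2\rceil$. For $b>k_1$, the right side of (10) is smaller than every power of $1/L$. For $b\le k_1$, the same is true of the expected contribution of the levels $k\ge k_1$ to $W$, and $\sum_{k<k_1}S_k\le x/2$. It remains to bound
$$\sum_{k<k_1}\mathbb E(G_k-x')^+,\qquad x'=\lfloor x/(2k_1)\rfloor=L^{1-o(1)}.$$

In (G), only levels $k\ge b$ occur. Apply Lemma 2.1(3) with $z=\sqrt{2(1-\zeta)\log g}$ for a small $\zeta>0$. Then $\Phi(z)^{g-1}\le\exp(-g^{\zeta/2})$ for large $g$. Sum over $g>x'$, and let $\zeta\downarrow0$ and $u\downarrow\mu_2$ after $n\to\infty$. For each fixed $b_1\ge1$, this gives
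$$|R_n(\pi^b)-R_n^*|\le\exp\big(-(\Delta_2-o(1))\sqrt{2b_1\ell}\big)\quad\text{uniformly over }b_1\le b\le(1-\varepsilon)b_0.\tag{11}$$

In (B),
$$\mathbb E(G_k-x')^+\le (x')^{1-\alpha_u}\mathbb EG_k^{\alpha_u}\le C(x')^{1-\alpha_u}\mathbb Ep_k^{-\alpha_u}.$$
Applying Lemma 2.1(4) and letting $u\downarrow\mu_2$ gives
$$|R_n(\pi^b)-R_n^*|\le L^{1-\alpha+o(1)}\quad\text{uniformly over }b\le(1-\varepsilon)b_0.\tag{12}$$

**Step 2 (Lower bounds).** Put $t_0=3KJ$. The second term on the right of (6) gives
$$R_n(\pi^b)-R_n^*\ge cL\,\mathbb P(N_1(t_0)\le KJ)-Cn^{-c}.\tag{13}$$
In this step, define low rounds using a threshold $u'<\mu_2$, and put $\tilde p_j=q_{2,j}(u')$. Apply the argument of Lemma 4.1 to arm 2. Given the table, the expected number of low rounds with $V_2=j$ is at most $b(1-\tilde p_j)/\tilde p_j$.

The sum $Q=\sum_j(1-\tilde p_j)/\tilde p_j$ depends only on the rewards of arm 2, and it is almost surely finite by Lemma 2.1(1). Choose $Q_0$ with $\mathbb P(Q\le Q_0)\ge1/2$, and put $k_3=\lceil b+4bQ_0\rceil$.

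Suppose that $Q\le Q_0$ and that $q_{1,k}(u')\le1/(4t_0)$ for $k_2\le k\le k_2+k_3$. With conditional probability at least $1/2$, both of the following hold:

- there are at most $4bQ_0$ low rounds;
- no sample of arm 1 at these levels exceeds $u'$ by round $t_0$.

The first level of arm 1 that is at least $k_2$ is at most $k_2+b$. From then until round $t_0$, arm 1 is pulled only in low rounds. Thus $N_1(t_0)\le k_2+k_3$.

The condition on arm 1 holds with $k_2=\lceil C\ell\rceil$ if its first $k_2+k_3$ rewards are all zero in (B), or all at most $u'-1$ in (G). Hence, for $b\le cL$,
$$R_n(\pi^b)-R_n^*\ge e^{-C(b+\ell)}-Cn^{-c}.\tag{14}$$

In (B), zero rewards give $q_{1,k}(u')=(1-u')^{k+1}$, so we may take $k_2=\lceil\log(4t_0)/|\log(1-u')|\rceil$. For $b=1$, the required zeros have probability at least $cL^{-\alpha_{u'}}$. Letting $u'\uparrow\mu_2$ in (13) yields
$$R_n(\pi)-R_n^*\ge L^{1-\alpha-o(1)}.\tag{15}$$

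In (G) with $b$ fixed, consider the event $\hat\mu_{1,b}\le u'-\sqrt{2\log(4t_0)/b}$. It implies $q_{1,b}(u')\le1/(4t_0)$ and has probability
$$L^{-1}\exp\big(-(\mu_1-u'+o(1))\sqrt{2b\ell}\big).$$
At levels $(V_1,V_2)=(b,j)$, let $\eta_j$ be the probability that the sample of arm 1 exceeds that of arm 2, given that both are at most $u'$. Given the table, the expected number of pulls of arm 1 in low rounds at level $b$ is at most $b\sum_j\eta_j(1-\tilde p_j)/\tilde p_j$.

For fixed rewards of arm 2, each $\eta_j$ tends to zero uniformly on our event. By dominated convergence, so does the sum, almost surely. Given the event, we therefore have $N_1(t_0)=b$ with probability at least $3/4-o(1)$. Letting $u'\uparrow\mu_2$ in (13) yields
$$R_n(\pi^b)-R_n^*\ge\exp\big(-(\Delta_2+o(1))\sqrt{2b\ell}\big).\tag{16}$$

**Step 3 (Comparing batch sizes).** Part 1 follows from (16) and from (11) with $b_1=b$ and $b_1=b+1$. Part 2 follows from (10), (12) and (15).

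For part 3, Lemma 2.1(2) gives $\mathbb EN_a^*\le(1+o(1))L_a$, and Step 1 gives $R_n(\pi)=R_n^*+o(1)$. If $(1+\varepsilon)b_0\le b\le L^3$, then $\mathbb EN_K(n)\ge\mathbb Ew_K\ge(1+\varepsilon)L_K$. For the other arms, (6) gives $\mathbb EN_a(n)\ge\mathbb EN_a^*-o(1)$. If $b>L^3$, the opening alone costs $cL^3$. ∎

### 4.4 Proof of Theorem 3.2

**Step 1 (Order of magnitude).** By (10), the excess $R_n(\pi^b)-R_n^*$ is at most $Cn^{-c}$ at $b=\lfloor b_0/2\rfloor$. By (14), it is larger for all $b\le c'L$ if $c'$ is small enough. By Theorem 3.1(3), it is also larger for all $b\ge2b_0$. Thus $b_n^*=\Theta(L)$.

Now consider (G) with $K=2$. For $0\le h<s$ and integers $m\ge0$, define
$$F(h,s)=h+\Big(\sqrt{\tfrac s{s-h}}-\sqrt{s-h}\Big)_+^2,\qquad\psi_m(\beta)=F\Big(\frac{m\beta}{m+1},(m+1)\beta\Big),\qquad\psi=\inf_m\psi_m.$$
The function $F$ is increasing in $h$ and nonincreasing in $s$. The index $m$ will count the batches that arm 2 wins after the opening. We claim that
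$$b/b_0\to\beta\in(0,\infty)\quad\Longrightarrow\quad R_n(\pi^b)-R_n^*=n^{-\psi(\beta)+o(1)}.\tag{17}$$
We prove this while allowing $\Delta$ to vary with $n$ in $[L^{-1/2},C]$.

**Step 2 (Maximizing the exponent).** For $\beta\le(m+1)^3/(m^2+m+1)^2$, expanding the square gives
$$\psi_m(\beta)=\big(1-\sqrt{(m+1)\beta}\big)^2+\frac m{m^2+m+1}.$$
This covers all $m\le4$ and $\beta\le\beta_*$, because $\beta_*<125/441$. The number $\sqrt{\beta_*}$ solves $4x^2-2(\sqrt5-1)x+4/21=0$, so
$$\psi_0(\beta_*)=\psi_4(\beta_*)=0.2229\ldots$$
For $m=1,2,3$ we have $\psi_m(\beta_*)\ge3/13>0.23$. For $m\ge5$ we have $\psi_m(\beta_*)\ge5\beta_*/6>0.23$. Hence $\psi(\beta_*)=0.2229\ldots$

Every other $\beta$ gives a smaller value:

- For $\beta>\beta_*$, use $\psi_0(\beta)=(1-\sqrt\beta)_+^2$.
- For $1/5\le\beta<\beta_*$, use that $\psi_4$ is strictly increasing there.
- For $\beta<1/5$, use $\psi(\beta)\le\beta$, which holds for every $\beta$ by taking $m$ large.

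So $\beta_*$ is the unique maximizer, and (17) applied along subsequences proves the theorem. Since $\psi<1/4$, the error in (6) is small enough for proving (17).

**Step 3 (Long periods of neglect).** Take $J=\lfloor L^7\rfloor$ and $u=\mu_2+\zeta\Delta$, with $\zeta\in(0,1/2)$ fixed. Let $b\le L^3$.

By Lemma 2.1(1), the expected number of low rounds and high pulls at levels at least $L^3$ is at most $Ce^{-cL^2}$. There are at most $L^3+b$ high pulls at smaller levels. There are at most $G_k+b$ low rounds at each level $k\in[b,L^3)$. Bounding $\mathbb E(G_k-L^2)^+$ by Lemma 2.1(3) with $z=0$, we obtain
$$\mathbb E(N_2(2n)-3L^6)^+\le CL^4e^{-(1-\zeta)^2b\Delta^2/2}+Ce^{-cL^2}.\tag{18}$$
Together with Lemma 2.1(1), this verifies the hypotheses of Lemma 4.2. If $b/b_0\to\beta$, it also shows that $\mathbb E(N_2(n)-J)^+$ and $\mathbb P(\tau>2L^{20})$ are at most $n^{-\beta+o(1)}\le n^{-\psi(\beta)+o(1)}$.

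**Step 4 (Upper bound in (17)).** Call a batch after the opening, with levels $(V_1,V_2)=(k,V)$, *contested* if $\hat\mu_{2,V}\ge\hat\mu_{1,k}-\zeta\Delta$. In an uncontested batch, each round selects arm 2 with probability at most $e^{-\zeta^2\Delta^2b/4}\le n^{-c}$. Except with probability $1/n$, there are at most $C_\zeta$ such selections in the first $2L^{20}$ rounds.

Suppose that this holds and that $\tau\le2L^{20}$. Then each $j<N_2(\tau)$ satisfies either $j\le b+C_\zeta$, or $V\le j\le V+b+C_\zeta$ for some contested batch. There are polylogarithmically many triples $(k,V,j)$, so by (5) it suffices to treat one. Put
$$s=\frac j{b_0},\qquad h=\frac{kV}{(k+V)b_0},\qquad X=\frac{\sqrt j(\mu_1-\hat\mu_{2,j})}{\sqrt{2L}},\qquad Y=\frac{\hat\mu_{2,V}-\hat\mu_{1,k}}\Delta.$$
Then
$$(X,Y)\sim N\left((\sqrt s,-1),\ \frac1{2L}\begin{pmatrix}1&-s^{-1/2}\\-s^{-1/2}&h^{-1}\end{pmatrix}\right).$$
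Mills' ratio, and the inequality $X^2-1\le X-1$ on $[0,1]$, give
$$\min\{1,1/(nq_j)\}\le C\sqrt L\,\big(n^{-1}+n^{2\lambda(X-1)}\big)\qquad\text{for }0\le\lambda\le\tfrac12.$$

We have $\mathbb P(Y\ge-\zeta)\le n^{-h(1-\zeta)^2}$, so triples with $h>1$ contribute at most $n^{-1/4}$. Let $h\le1$, $M=(s-h)/\sqrt s$ and $\sigma^2=1-h/s$. Given $Y$, the variable $X$ has mean $M-hY/\sqrt s$ and variance $\sigma^2/(2L)$. Therefore
$$\mathbb E\big[n^{2\lambda(X-1)};\,Y\ge-\zeta\big]\le n^{-[h+2\lambda(1-M)-\lambda^2\sigma^2]+3\zeta}.$$
If $\lambda=(1-M)_+/\sigma^2$ is at most $1/2$, it makes the bracket equal to $F(h,s)$. Otherwise take $\lambda=1/2$, and the bracket is at least $1/4$. Indeed, for $s\ge1/4$ it is at least $h+\sigma^2/4\ge1/4$, and for $s<1/4$ we have $1-M>1/2$.

The levels satisfy $k,V\ge b$ and $k+V=(m+1)b$ for some integer $m\ge1$. Thus
$$h\ge\frac m{m+1}\frac b{b_0},\qquad s\le(m+1)\frac b{b_0}+o(1).$$
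By monotonicity, $F(h,s)\ge\psi_m(\beta)-o(1)$. This is uniform in $m$, because the positive part in $\psi_m$ vanishes for large $m$.

For $1\le j\le b+C_\zeta$, the same calculation with $h=0$ and no conditioning gives the exponent $\min\{\psi_0(\beta),1/4\}-o(1)$. The term $j=0$ equals $1/n$. Letting $\zeta\downarrow0$ proves the upper bound.

**Step 5 (Lower bound in (17)).** Fix $m$ and put $j=(m+1)b-1$. Consider the following block averages:

- the first $b$ rewards of arm 1;
- each of the first $m$ blocks of $b$ rewards of arm 2;
- the next $b-1$ rewards of arm 2.

After centering and division by $\Delta$, they are independent normals with variance $(1+o(1))/(2\beta L)$. A fixed neighbourhood of a point $p$ therefore has probability at least $n^{-\beta\|p\|^2-o(1)}$.

Take $k=b$ and $V=mb$. By the conditional distribution in Step 4, the limiting minimum of $\beta\|p\|^2$ subject to $Y\ge0$ and $X\ge1$ is
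$$\min_{y\ge0}\Big\{h(1+y)^2+\frac{(1-M+hy/\sqrt s)_+^2}{\sigma^2}\Big\}=\psi_m(\beta).$$
For $m=0$ we omit the constraint on $Y$. By symmetry and strict convexity, the first $m$ block averages of arm 2 are equal at the minimizer.

Slightly lower the first and last coordinates of the minimizer. For any $\zeta>0$, this gives an event of probability at least $n^{-\psi_m(\beta)-\zeta}$ on which
$$X\ge1,\qquad \hat\mu_{2,ib}\ge\hat\mu_{1,b}+c\Delta\quad\text{for }1\le i\le m.$$
On this event $q_j\le1/(2n)$. With conditional probability tending to one, arm 2 also wins all $mb$ rounds after the opening, so $N_2(\tau)>j$. Now (5) and (6), with $m$ chosen so that $\psi_m(\beta)$ is close to $\psi(\beta)$, prove the lower bound. ∎

### 4.5 Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* By (17), $R_n(\pi^b)=R_n^*+o(1)$. By (18), Lemma 4.2 also applies to the online policy, with $J=\lfloor L^7\rfloor$.

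Condition on the first reward of arm 1 being $\mu_2-x$, where $\sqrt L/2\le x\le\sqrt L$. Averaging over the rewards of arm 2, the probability that arm 1 is pulled within $t$ rounds after the opening is at most
$$\sum_{j\le t}\bar\Phi\big(x/\sqrt{1+2/j}\big)\le x^2\bar\Phi(x/\sqrt3)+Ct\bar\Phi(x).$$
Here we split the sum at $j=x^2$ and used $\bar\Phi(x-1/x)\le C\bar\Phi(x)$. The bound is at most $1/2$ for $t=\lfloor c/\bar\Phi(x)\rfloor$, which lies in $[2J,n-2]$. Hence
$$\mathbb E(N_2(n)-J)^+\ge c\int_{\sqrt L/2}^{\sqrt L}\frac{\varphi(x+\Delta)}{\bar\Phi(x)}\,dx\ge c\int_{\sqrt L/2}^{\sqrt L}xe^{-\Delta x}\,dx\ge cL.$$
By (6), $R_n(\pi)-R_n^*\ge c\Delta L=c\sqrt L$. ∎

*Proof of Proposition 3.4.* Fix $a\ne1$ and let $T=\min\{k:I_{a,k}\le\mu_1\}$. Gaussian tail bounds give $\mathbb ET^2=O(L^2)$. Except with probability $n\bar\Phi(2\sqrt L)=o(1/n)$, we have $I_{1,k}>\mu_1$ for all $k\le n$. So the online policy satisfies $\mathbb EN_a(n)\le\mathbb ET+o(1)$.

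For the batch policy, the following hold except with probability $O(L^{3/2}n^{-1/3})$:

- every suboptimal arm has at most $CL$ pulls;
- arm 1 is selected at a level $k\ge n/2$ with $I_{1,k}\le\mu_1+n^{-1/3}$;
- no index $I_{a,k}$ with $k\le CL$ lies in $(\mu_1,\mu_1+n^{-1/3}]$.

At that selection, the level of $a$ is a multiple of $b$ and is at least $T$. Thus the batch policy satisfies $\mathbb EN_a(n)\ge\mathbb E[b\lceil T/b\rceil]-o(1)$. It remains to show that $T$ is asymptotically uniform modulo $b$.

The time $T$ is the first $k$ at which $Z_k=k(\mu_1-\hat\mu_{a,k})-2\sqrt{Lk}$ is nonnegative. With $k_0=\lfloor L/\Delta_a^2\rfloor$, we have $\mathbb P(T\le k_0)\le k_0\bar\Phi(\sqrt L)\to0$.

The sequences $(Z_k)_{k\ge k_0}$ and $(Z_{k+1})_{k\ge k_0}$ have independent unit-variance Gaussian increments, whose means differ by $O(\sqrt L\,k^{-3/2})$. Their initial values have variances $k_0$ and $k_0+1$, and means that differ by $O(1)$. The Kullback–Leibler divergence between their laws is therefore $O(1/L)$. By Pinsker's inequality, the total variation distance between $T$ and $T-1$ tends to zero, which proves uniformity. ∎

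## 5 Discussion and further directions

For TS at large horizons, regret alone favours batches of logarithmic size. For UCB, every fixed $b\ge2$ costs at least a constant, because exploration is rounded up to whole batches. This gives a precise form to the difference between randomized and deterministic policies that Provodin et al. observed in experiments.

Our results are asymptotic and concern expected regret. In a fixed environment the gain tends to zero and comes from rare runs, so it may be hard to see in simulations. It also originates in the opening. We do not determine the sign of the difference when the online and batch policies are given the same opening sample.

Two further questions remain. For Bernoulli rewards and $2\le b<C\log\log n$, we show that the effect of batching vanishes but do not determine its sign. For Bernoulli rewards, or for more than two Gaussian arms, we give only the order of the optimal batch size and not its constant.
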